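# No rescue by scale: Learning simple minds is NP-hard for causal networks with any number of parameters

Claude

*Autonomous unpublished manuscript*

The Ingenia Theorem of van Rooij and colleagues says that learning to imitate a mind is NP-hard. Its proof forbids the imitation to be much larger than the mind, whereas current AI relies on building ever larger models. We prove NP-hardness with no limit on the number of parameters. The minds we use only count marked items and take a vote. The imitation may be any finite-precision decoder-only transformer or recurrent network with $L$ layers, $n^{\omega}$ bits per token and $n^{\tau}$ steps of chain of thought. Here $n$ is the length of the input, and $L,\omega,\tau$ are constants with $L\omega+\tau<1$. Even when a tiny one-layer model is perfect, it is NP-hard to find such a network that does non-negligibly better than chance. For one layer the condition is exact, unless NP = coNP. We also show that $k$-state automata cannot be weakly learned by succinctly described automata with $2^{k^c}$ states, for any constant $c$, unless NP $\subseteq$ BPP. Earlier NP-hardness results reached polynomially many states.

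Keywords: artificial intelligence (AI), scaling, transformers, finite automata, cognitive science, computational complexity

## Introduction

'Scale' has several meanings in AI. It can refer to the number of parameters in a model, to the width of the representation kept for each token, or to the length of the reasoning produced before an answer. Each has been proposed as a route to human-like AI.

Van Rooij et al. (2024) argued that no such route is tractable. Their fictive engineer, Dr. Ingenia, receives perfect data about a mind and need only predict its behaviour slightly better than chance. Using a result of Hirahara (2022), they showed that this task is NP-hard. However, the task includes a limit on the size of Dr. Ingenia's program, and the proof sets that limit to the size of the mind. Hirahara's result allows a subpolynomial factor more. Neither result constrains an engineer who builds a polynomially larger model. Guerzhoy (2024) has also objected that the proof lets the mind run an arbitrary efficient algorithm, although people have little working memory.

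Other classical NP-hardness results for learning also restrict the hypothesis severely (Table 1). Hardness for unrestricted hypotheses is known under cryptographic assumptions, which are stronger than NP $\not\subseteq$ BPP. Deriving it from NP-hardness faces known barriers (Applebaum, Barak, & Xiao, 2008).

**Table 1.** *Hardness results for learning. Inputs have length $n$, and $c$ is any constant.*

| Source | Target | Hypotheses ruled out | Basis |
|---|---|---|---|
| Blum & Rivest (1992) | three-node network | the same architecture | NP-hardness |
| Pitt & Warmuth (1993); Chalermsook et al. (2014) | automaton | automata with polynomially many states | NP-hardness |
| Hirahara (2022) | program of size $k$ | programs of size $k\cdot n^{1/(\log\log n)^{O(1)}}$ | NP-hardness |
| Kearns & Valiant (1994); S. Chen & Li (2024) | automaton; attention layer | all efficient hypotheses | cryptography |
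| This paper | counting rule of size $k$ | causal networks of any fixed depth, width $k^c$, $k^c$ reasoning steps and any number of parameters | NP-hardness |

In this paper we remove the limit on size. We use instead a feature that language models keep however many parameters they have: information flows from earlier tokens to later ones, through channels of limited width. Our result is formally incomparable with Hirahara's, whose hypotheses must be short but may access their input freely. To our knowledge, it is the first NP-hardness result for learning by multi-layer transformers of unrestricted size.

### Overview

**ACT 1: Lifting the size limit** formalises the task of an engineer who may scale, states the main theorem, and derives its consequences for learning. **ACT 2: Locating the difficulty** shows where the hardness ends and what it means for cognitive modelling. Full proofs are in the Appendix. They import one result beyond textbook facts, stated as Theorem 1.

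## ACT 1: Lifting the size limit

> *The biggest lesson that can be read from 70 years of AI research is that general methods that leverage computation are ultimately the most effective, and by a large margin.*
>
> — Richard Sutton (2019)

### Formalising AI-by-Scaling

As in the Ingenia Theorem, a distribution $\mathcal D$ supplies situations $s\in\{0,1\}^n$ with behaviours $b\in\{0,1\}$. One can think of $s$ as a conversation, with one token per bit, and of $b$ as the answer to its closing question.

We make the minds very simple. A **tally mind of size $k$** consists of an odd number of nonempty sets $S_1,\dots,S_R\subseteq\{1,\dots,n\}$, of total size at most $k$. It keeps $R$ switches, initially off. Whenever it reads a 1 at a position in $S_r$, it flips switch $r$. It answers 1 if most switches end up on.

We make the machines very general. A **scan of width $W$** processes a sequence $z_1,\dots,z_m$ with a $W$-bit register. It starts from a fixed value $a_0$, sets $a_i=F_i(a_{i-1},z_i)$, and returns $a_m$. The functions $F_i$ are arbitrary. An **$(L,W,T)$-network** has two phases.

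1. *Reading.* Set $h_i^0=s_i$. For $\ell=1,\dots,L-1$ and each position $i$, the state $h_i^\ell$ is the result of a width-$W$ scan of $h_1^{\ell-1},\dots,h_i^{\ell-1}$. The choice of scan may depend on $\ell$, $i$ and $h_i^{\ell-1}$.
2. *Answering.* A controller with unlimited time and memory takes at most $T$ *looks*, and then outputs a bit. A look is a width-$W$ scan of the tuples $(h_i^0,\dots,h_i^{L-1})$ for $i=1,\dots,n$. Each look may depend on the results of earlier ones.

Nothing here limits the number of parameters. Our bounds on accuracy extend to randomised networks by fixing their coins.

> **Box 1 — Which systems are networks?**
>
> Take a decoder-only transformer with $L$ layers and dimension $d$, whose arithmetic uses $p$-bit registers. Attention at position $i$ is a scan that accumulates the softmax numerators and denominators. The feed-forward block, whatever its size, is absorbed into the last update. Generating $g$ tokens takes at most $Lg+1$ looks. So the transformer is an $(L,O(dp),Lg+1)$-network, with full access to its key–value cache. Mixtures of experts, arbitrary positional encodings and lookups in a fixed database are all covered.
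>
> A recurrent or state-space model with $W$ bits of total state is a $(1,W,1)$-network, however many layers it stacks.
>
> A feed-forward network with $T$ first-layer units, whose running sums fit in $W$ bits, is a $(1,W,T)$-network, whatever is built on top.
>
> A tally mind of size $k$ is a $(1,k,1)$-network. It is also a one-layer transformer of dimension $O(k)$ with position-dependent embeddings. Uniform attention does the counting, and the feed-forward block takes the vote.

Fix an integer $L\ge1$ and rational constants $\tau\ge0$ and $0<\kappa\le\omega$. Call a network **admissible** if it is an $(L,\lceil n^\omega\rceil,\lceil n^\tau\rceil)$-network. Dr. Ingenia may use any specification language for admissible networks whose descriptions can be recognised and run in time polynomial in their length and $n$.

> **AI-by-Scaling**
>
> *Given:* A way of sampling from a distribution $\mathcal D$ whose behaviours are produced by a tally mind of size $n^\kappa$.
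>
> *Task:* With probability at least $n^{-a}$, output a description, of any length, of an admissible network $A$ with $\Pr_{\mathcal D}[A(s)=b]\ge 1/2+n^{-a}$. Here $a$ is any constant that Dr. Ingenia chooses.

The mind is itself admissible, so a perfect network always exists.

### Scaling Theorem

We prove hardness for the following analogue of the Perfect-vs-Chance problem of van Rooij et al. (2024).

> **Tally-vs-Chance (decision problem)**
>
> *Given:* A circuit that samples a distribution $\mathcal D$ over $\{0,1\}^n\times\{0,1\}$, promised to satisfy one of the following.
>
> 1. Some tally mind of size $n^\kappa$ predicts $b$ from $s$ with probability 1.
> 2. Every admissible network predicts $b$ from $s$ with probability at most $1/2+2^{-n^{\omega+\tau}}$.
>
> *Question:* Which case holds?

We reduce from a problem about binary linear codes. Write $|z|$ for the number of ones in $z$, and $d(C)$ for the least weight of a nonzero word in the code $C$, with $d(\{0\})=\infty$. A recent preprint establishes the following.

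**Theorem 1** (Hair & Sahai, 2026, Theorem 1.6)**.** Fix $0<\varepsilon<1$. Given a parity-check matrix for a binary linear code $C$ of length $m$ and a positive integer $r$, it is NP-hard under deterministic polynomial-time many-one reductions to distinguish $d(C)\le r$ from $d(C)>m^{1-\varepsilon}r$.

**Theorem 2** (Scaling Theorem)**.** If $L\omega+\tau<1$, then Tally-vs-Chance is NP-hard under deterministic polynomial-time many-one reductions.

*Proof (sketch).* From a code we build a disturbance $E$, the sum of a random word of the dual code and a little sparse noise. If the code has a light word, the corresponding parity cancels the dual word and usually misses the noise. If it has none, every parity of $E$ is almost unbiased.

We pass the behaviour through $L+1$ blocks, which after the first two shrink rapidly:
$$X_0=U_0,\qquad X_j=U_{j-1}+E_j+\iota_j(U_j),\qquad b=U_L.$$
The $U_j$ are random masks, and $\iota_j$ embeds a short vector in a longer one. The disturbances $E_j$ come from decreasing tensor powers of one code.

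A light codeword gives a parity for each block, and these parities fit together so that all masks cancel. A tally mind therefore recovers $b$ in a single pass. We spread the noise over the switches so that the majority is always right.

Without a light codeword, we show that each layer of reading can uncover at most one further mask. After $L-1$ layers the last mask, which is $b$, is still hidden, and too few looks are available to uncover it. ■

Several ingredients come from earlier work. Barta, Ishai, Ostrovsky and Wu (2020) hid a bit behind a noisy dual codeword, for witness encryption in the generic group model. Haramaty, Lee and Viola (2018) showed that such distributions fool streaming and communication tests. Shrinking blocks, and the observation that earlier blocks never learn about later ones, underlie the transformer lower bound of L. Chen, Peng and Wu (2024). Our use of Cauchy–Schwarz follows Babai, Nisan and Szegedy (1992). What we add is a chain of masks that an NP witness collapses into one pass, together with the proof that without a witness it defeats every admissible network.

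### Implications

**Corollary 3.** Let $L\omega+\tau<1$. If AI-by-Scaling is solvable in randomised polynomial time, then NP $\subseteq$ BPP. The converse holds whenever tally minds can be efficiently translated into the specification language.

So the complexity assumption cannot be weakened. To see what the corollary says about scale, fix any depth $L$ and any integer $c\ge1$. Take $\omega=\tau=1/(L+2)$ and $\kappa=\omega/c$. Then minds of size $k$ cannot be tractably imitated by networks of width $k^c$ with $k^c$ looks, whatever their number of parameters. Alternatively, by taking $\omega$ small, we can allow a chain of thought of length $n^{0.99}$ at any fixed depth.

The reduction is indifferent to how Dr. Ingenia trains the network. It applies even if Dr. Ingenia knows the class of minds and holds the program that generates the data.

Van Rooij et al. (2024) name finite-state machines among the weakest classes that their argument should cover. For these we obtain the following. A *recurrent predictor* reads its input once, with update and output functions given by circuits of any size. To *weakly learn* is to achieve inverse-polynomial advantage over chance, with inverse-polynomial probability, under every input distribution.

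**Corollary 4.** Fix any $c$. Unless NP $\subseteq$ BPP, no algorithm running in time polynomial in $k$ and the input length weakly learns $k$-state deterministic automata over $\{0,1\}$ by recurrent predictors with $k^c$ bits of state.

The mind here has $\log_2k$ bits of working memory. The machine is allowed exponentially more.

## ACT 2: Locating the difficulty

> *An ant, viewed as a behaving system, is quite simple.*
>
> — Herbert Simon (1969)

### What not to conclude

The Scaling Theorem concerns the worst case. It shows that hardness does not require minds with elaborate algorithms or large working memories, which answers part of Guerzhoy's (2024) objection. It does not show that the situations people actually meet are hard. It is also asymptotic, and gives no numerical bound for any deployed model. It does not cover multi-layer bidirectional attention, or depth that grows with $n$.

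Some limit on width and looks is unavoidable.

**Proposition 5.** If $\omega+\tau\ge1$, then Tally-vs-Chance is not NP-hard under deterministic many-one reductions, unless NP = coNP.

*Proof.* The controller can now copy all of $s$, so every Boolean function is computed by an admissible network. For $n\ge2$, case 2 then implies that no function is perfect, so some situation occurs with both behaviours. Two seeds for the sampler certify this. In case 1 no such seeds exist. A reduction from SAT would thus give short certificates of unsatisfiability. ■

For $L=1$, Theorem 2 and Proposition 5 give the exact boundary. For every $L$, they show that the exponent of the number of looks can approach 1 but cannot reach it. The region $\omega+\tau<1\le L\omega+\tau$ remains open.

### Fit without likeness

**Fitting is easy.** Many classical results show that it is hard to fit a training set. Here fitting is trivial. Given $m$ consistently labelled examples, choose $\lceil2\log_2m\rceil+1$ random parities. With probability at least $3/4$ they separate all distinct situations in the sample, and a table supplies the behaviours. This is a one-layer network of logarithmic width. So Dr. Ingenia can always build a system that reproduces every observation, yet cannot in general beat chance on the next one. This gives one precise sense to the 'decoys' of van Rooij et al. (2024).

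**Experiments help.** The automata of Corollary 4 become learnable in polynomial time if the learner may also choose situations and observe the responses (Angluin, 1987). For these minds, experiments achieve what no polynomial amount of passive data, parameters and training time can guarantee.

## Conclusion

The Ingenia Theorem left open whether a larger model escapes NP-hardness. For causal networks with $L\omega+\tau<1$ it does not, even when the mind is a simple counting rule and the number of parameters is unrestricted. In this range, a general method for imitating such minds from observation would be an efficient randomised algorithm for all of NP. Any guarantee for learning with these networks must therefore rest on further assumptions about minds or their situations.

## APPENDIX

We first put Theorem 1 in a convenient form. We then bound what a network can learn from a chain of masks, and finally prove Theorem 2 and its corollaries. All vectors are over $\mathbb F_2$, and $[N]=\{1,\dots,N\}$.

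### Codes

The tensor power $C^{\otimes t}$ of a code of length $N$ is spanned by the products $z_1\otimes\dots\otimes z_t$ with $z_i\in C$. Its coordinates are indexed by $[N]^t$. We use the standard fact that $d(C^{\otimes t})=d(C)^t$.

**Lemma 6.** Fix $0<\theta<1$ and $N_0\ge2$. Given a binary linear code $C$ of length $N\ge N_0$, it is NP-hard to distinguish the following cases.

- *Light:* some $\pi\in C$ has $\pi_1=1$ and $|\pi|\le N^\theta$.
- *Heavy:* $d(C)\ge N^{1-\theta}$.

*Proof.* Let $q=\lceil3/\theta\rceil$. Take an instance $(C_0,r)$ of length $m$ from Theorem 1, with $\varepsilon=1/q$. It can be decided directly if $m<N_0$, if $C_0=\{0\}$, or if $r\ge m^{1/q}$. (In the last case a nonzero code cannot be a no-instance.) We then output a fixed code of length $N_0$, spanned by $10\cdots0$ or by $1\cdots1$ as appropriate.

Otherwise, yes-instances have $d(C_0)\le m^{1/q}$ and no-instances have $d(C_0)>m^{1-1/q}$. Let $C$ consist of all words $(y,z^{(1)},\dots,z^{(m)})$ with
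$$z^{(i)}\in C_0^{\otimes q},\qquad y=\sum_{i=1}^m z^{(i)}_{(i,\dots,i)}.$$
Its length is $N=m^{q+1}+1\le m^{q+2}$.

In a yes-instance, choose a nonzero $w\in C_0$ of least weight and an index $i$ with $w_i=1$. Put $z^{(i)}=w^{\otimes q}$ and let the other parts be zero. Then $y=1$, and the weight is at most $m+1\le N^\theta$. In a no-instance, $d(C)\ge m^{q-1}\ge N^{1-\theta}$, because $(q+2)(1-\theta)\le q-1$. ■

### Probes

Fix a deterministic $(L,W,T)$-network. Split its input into consecutive blocks $X_0,\dots,X_L$ of lengths $n_0,\dots,n_L$. Let $H_p^\ell$ be the tuple of all states $h_i^{\ell'}$ with $i$ in block $p$ and $\ell'\le\ell$. It is a function of $X_0,\dots,X_p$.

Let $1\le j\le L$. A **$j$-cell** is an event $Q_0\cap\dots\cap Q_j$ in which each $Q_p$ is determined by $H_p^{j-1}$. A **$j$-probe of cost $c$** is a binary decision tree of depth at most $c$. Each of its nodes asks for an arbitrary Boolean function of a single $H_p^{j-1}$ with $p\le j$. Its leaves partition the inputs into at most $2^c$ $j$-cells.

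**Lemma 7.**

(a) The network's answer is computed by an $L$-probe of cost $2LWT$.

(b) Let $2\le j\le L$. For each fixed value of $X_j$, the tuple $H_j^{j-1}$ is computed by a $(j-1)$-probe of cost $L^2Wn_j$.

*Proof.* Suppose we know a scan and the register with which it enters a block. The register with which it leaves is a function of that block's states, so $W$ questions reveal it.

For (a), each look costs $(L+1)W\le2LW$ questions.

For (b), we know $H_j^0$. Suppose we know $H_j^{\ell-1}$, where $1\le\ell\le j-1$. For each position $i$ in block $j$, we then know which scan defines $h_i^\ell$. We follow it through blocks $0,\dots,j-1$ with $jW$ questions. These concern layer $\ell-1\le j-2$, as a $(j-1)$-probe requires. The rest of the scan uses only $H_j^{\ell-1}$. The total over all positions and layers is $(j-1)jWn_j\le L^2Wn_j$. ■

### Relays

Write $\chi_z(x)=(-1)^{\langle z,x\rangle}$ and $\hat f(z)=\mathbb E_x[f(x)\chi_z(x)]$. Expectations over lower-case variables are uniform.

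A **relay** has positive lengths $n_0,\dots,n_{L+1}$ with $n_0=n_1$ and $n_{L+1}=1$. It consists of

- uniform masks $U_j\in\mathbb F_2^{n_{j+1}}$ for $0\le j\le L$,
- random disturbances $E_j\in\mathbb F_2^{n_j}$ for $1\le j\le L$, and
- fixed linear maps $\iota_j:\mathbb F_2^{n_{j+1}}\to\mathbb F_2^{n_j}$ for $1\le j\le L$.

All masks and disturbances are independent. The relay outputs $s=(X_0,\dots,X_L)$ and $b=U_L$, where
$$X_0=U_0,\qquad X_j=U_{j-1}+E_j+\iota_j(U_j).$$

**Lemma 8.** Let $0\le\lambda_j\le n_j$ for $1\le j\le L$. Suppose that

(i) $|\mathbb E\,\chi_z(E_j)|\le2^{-\lambda_j}$ for all $j$ and all $z\ne0$, and

(ii) $\lambda_{j-1}\ge8L^2Wn_j$ for $2\le j\le L$.

Then every $(L,W,T)$-network $A$ satisfies $\Pr[A(s)=b]\le1/2+2^{2LWT+1-\lambda_L}$.

*Proof.* We show by induction on $j$ that, for every $j$-cell $Q$ and every value $v$,
$$\bigl|\Pr[Q\mid U_j=v]-\Pr[Q]\bigr|\le2^{1-\lambda_j}.\tag{1}$$
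Fix $j$, $Q$ and $v$, and let $\Delta$ be the difference inside the absolute value.

*A Fourier bound.* Define
$$\mu(e)=2^{n_j}\Pr[E_j=e],\qquad g(e)=\mu(e+\iota_jv)-\mathbb E_{v'}\,\mu(e+\iota_jv').$$
Then $|g|\le2^{n_j}$, and
$$\hat g(z)=\hat\mu(z)\bigl(\chi_z(\iota_jv)-\mathbb E_{v'}\,\chi_z(\iota_jv')\bigr).$$
The bracket is 0 if the character $\chi_z\circ\iota_j$ is trivial, as it is for $z=0$. Otherwise the bracket is $\pm1$. Since $\hat\mu(z)=\mathbb E\,\chi_z(E_j)$, condition (i) gives $|\hat g(z)|\le2^{-\lambda_j}$ for all $z$. By Parseval's identity, every $f:\mathbb F_2^{n_j}\to[0,1]$ satisfies
$$\mathbb E_u\Bigl[\bigl(\mathbb E_x\,f(x)g(x+u)\bigr)^2\Bigr]=\sum_z\hat f(z)^2\hat g(z)^2\le2^{-2\lambda_j}.\tag{2}$$

*Removing the earlier blocks.* Put $Z=(X_0,\dots,X_{j-1})$ and $U=U_{j-1}$. The pair $(Z,U)$ is independent of $(E_j,U_j)$. Write the indicator of $Q$ as $\alpha(Z)\beta(Z,X_j)$, where $\alpha$ indicates $Q_0\cap\dots\cap Q_{j-1}$ and $\beta$ indicates $Q_j$. Given $Z$, $U$ and $U_j=v$, the block $X_j$ equals $x$ with probability $2^{-n_j}\mu(x+U+\iota_jv)$. Hence
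$$\Delta=\mathbb E_{Z,U}\bigl[\alpha(Z)\;\mathbb E_x\,\beta(Z,x)g(x+U)\bigr].$$
By Cauchy–Schwarz,
$$\begin{aligned}\Delta^2&\le\mathbb E_{Z,U}\Bigl[\bigl(\mathbb E_x\,\beta(Z,x)g(x+U)\bigr)^2\Bigr]\\&=\mathbb E_{x,x'}\,\mathbb E_{Z,U}\bigl[\beta(Z,x)\beta(Z,x')\,g(x+U)g(x'+U)\bigr].\end{aligned}\tag{3}$$

*Base case.* If $j=1$, then $Q_1$ is determined by $H_1^0=X_1$. So $\beta$ does not depend on $Z$, and (2) and (3) give $|\Delta|\le2^{-\lambda_1}$.

*Inductive step.* Let $j\ge2$ and fix $x,x'$. Run the probes of Lemma 7(b) for $x$ and for $x'$, one after the other. This shows that $\beta(Z,x)\beta(Z,x')$ is the indicator of a disjoint union of at most $2^{2L^2Wn_j}$ $(j-1)$-cells. By the induction hypothesis, for every $u$,
$$\Bigl|\mathbb E\bigl[\beta(Z,x)\beta(Z,x')\mid U=u\bigr]-\mathbb E\bigl[\beta(Z,x)\beta(Z,x')\bigr]\Bigr|\le2^{2L^2Wn_j+1-\lambda_{j-1}}.$$
Now replace $U$ in (3) by a uniform vector independent of $Z$. By the last display and (ii), this changes the right-hand side by at most
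$$2^{2n_j}\cdot2^{2L^2Wn_j+1-\lambda_{j-1}}\le2^{1-4n_j}\le2\cdot2^{-2\lambda_j}.$$
After the replacement, (2) applies for each fixed $Z$, with $f=\beta(Z,\cdot)$. Therefore $\Delta^2\le3\cdot2^{-2\lambda_j}$, which proves (1).

*The answer.* By Lemma 7(a), the event $A(s)=1$ is a disjoint union of at most $2^{2LWT}$ $L$-cells. Since $b=U_L$ is a uniform bit,
$$\Pr[A(s)=b]-\tfrac12=\Pr[A(s)=1\mid b=1]-\Pr[A(s)=1]\le2^{2LWT+1-\lambda_L}.\qquad■$$

### The proof

**Proof of Theorem 2.**

*Parameters.* Let $\xi=(1-L\omega-\tau)/L>0$. Fix an integer $t\ge\max\{9/\xi,\,3/\kappa\}$, and put
$$t_j=\bigl\lceil t\bigl(1-(j-1)(\omega+\xi)\bigr)\bigr\rceil\qquad(1\le j\le L).$$
Since $t\xi\ge9$ and $L(\omega+\xi)+\tau=1$,
$$t_1=t,\qquad t_{j-1}\ge t_j+t\omega+8\quad(2\le j\le L),\qquad t_L\ge t(\omega+\tau)+9.\tag{4}$$

Take a code $C$ from Lemma 6, with $\theta=1/t$ and length $N\ge16L^2$. Let $M$ be the power of two in $[N^2,2N^2)$. Let $R$ be odd with $1\le R\le2LN+1$, so that $2R\le M$. For Theorem 2 we take $R=2LN+1$. Corollary 4 will use a smaller value.

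*Construction.* For $1\le j\le L$, block $j$ is an array with $R$ rows and with columns indexed by $[N]^{t_j}$. Block 0 has the same shape as block 1. Thus $n_j=RN^{t_j}$. As $(L+1)R\le6L^2N\le N^2$,
$$N^t\le n\le N^{t+2},\qquad n_j\le N^{t_j+2}.\tag{5}$$

For $j<L$, the map $\iota_j$ copies each column $\mathbf a\in[N]^{t_{j+1}}$ into column $(1,\dots,1,\mathbf a)\in[N]^{t_j}$. The map $\iota_L$ writes its bit into every row of column $(1,\dots,1)$. All other entries are zero.

The disturbance is $E_j=D_j+G_j$, with two independent parts.

- The rows of $D_j$ are independent uniform words of the dual code $(C^{\otimes t_j})^\perp$.
- For each column of $G_j$, independently, draw a uniform $\rho\in[M]$. If $\rho\le R$, the column has a single 1, in row $\rho$. Otherwise it is zero.

Let $\mathcal D$ be the output distribution of this relay. Since $t$ and $L$ are constants, linear algebra gives a circuit that samples $\mathcal D$ exactly, in time polynomial in $N$.

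*The light case.* Let $\pi$ be as in Lemma 6. Put $\Pi_j=\pi^{\otimes t_j}$ for $j\ge1$, and $\Pi_0=\Pi_1$. Each has weight at most $(N^{1/t})^t=N$. Let $S_r$ contain, for each block $j$, the positions in row $r$ whose column lies in the support of $\Pi_j$. This tally mind has size at most $R(L+1)N\le N^3\le n^\kappa$.

Use a superscript $(r)$ for row $r$. Since $\pi_1=1$,
$$\bigl\langle\Pi_j,(\iota_jU_j)^{(r)}\bigr\rangle=\begin{cases}\langle\Pi_{j+1},U_j^{(r)}\rangle&\text{if }1\le j<L,\\ b&\text{if }j=L.\end{cases}$$
Also $\langle\Pi_j,D_j^{(r)}\rangle=0$, because $\Pi_j\in C^{\otimes t_j}$. Each of the masks $U_0,\dots,U_{L-1}$ thus contributes the same term twice, and switch $r$ ends in state
$$\sum_{j=0}^L\langle\Pi_j,X_j^{(r)}\rangle=b+\sum_{j=1}^L\langle\Pi_j,G_j^{(r)}\rangle.\tag{6}$$
At most $LN$ columns enter the last sum, and each affects at most one row. So at most $LN$ switches differ from $b$. With $R=2LN+1$ the majority is always right, which is case 1.

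*The heavy case.* Let $z\ne0$ be an array of the shape of block $j\ge1$. If some row of $z$ lies outside $C^{\otimes t_j}$, then $\mathbb E\,\chi_z(D_j)=0$, and so $\mathbb E\,\chi_z(E_j)=0$. Otherwise some row is a nonzero codeword, and
$$|z|\ge N^{(1-1/t)t_j}\ge N^{t_j-1}.$$
Let $w_{\mathbf a}\le R\le M/2$ be the weight of column $\mathbf a$ of $z$. Then
$$0\le\mathbb E\,\chi_z(E_j)=\prod_{\mathbf a}\Bigl(1-\frac{2w_{\mathbf a}}M\Bigr)\le e^{-2|z|/M}\le2^{-N^{t_j-3}}.$$
So condition (i) of Lemma 8 holds with $\lambda_j=N^{t_j-3}\le n_j$.

Let $W=\lceil n^\omega\rceil$ and $T=\lceil n^\tau\rceil$. By (5), $W\le2N^{t\omega+2}$. By (4) and (5), for $2\le j\le L$,
$$8L^2Wn_j\le16L^2N^{t\omega+t_j+4}\le N^{t\omega+t_j+5}\le\lambda_{j-1}.$$
This is condition (ii). Finally,
$$\lambda_L\ge N^{t(\omega+\tau)+6}\ge N^4n^{\omega+\tau},\qquad 2LWT+1\le9Ln^{\omega+\tau}.$$
Since $N^4\ge9L+1$, Lemma 8 bounds the accuracy of every admissible network by $1/2+2^{-n^{\omega+\tau}}$. This is case 2, and it holds for every permitted value of $R$. ■

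**Proof of Corollary 3.** Suppose a polynomial-time learner exists. Given an instance produced by Theorem 2, run it $\lceil3n^a\rceil$ times on samples from $\mathcal D$. Stop each run at its time bound, and discard outputs that are not valid descriptions. Test each remaining network on $O(n^{2a}\log n)$ fresh samples. By Hoeffding's inequality and a union bound, all estimated accuracies are within $n^{-a}/4$ of the truth with probability at least $0.9$. Accept if some estimate is at least $1/2+n^{-a}/2$.

In case 1, some run succeeds with probability at least $1-e^{-3}$, so we accept with probability above $2/3$. In case 2, every true accuracy is below $1/2+n^{-a}/4$ once $n$ is large, which the choice of $N_0$ in Lemma 6 ensures. We then reject with probability at least $0.9$. Hence NP $\subseteq$ BPP.

Conversely, suppose NP $\subseteq$ BPP, and let $k=n^\kappa$. Finding a tally mind of size $k$ that is consistent with a sample is an NP search problem, so it can be done in randomised polynomial time. There are $2^{O(k\log n)}$ such minds. By a union bound, $O(k\log n)$ samples ensure with high probability that every consistent one has accuracy at least $3/4$. ■

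**Proof of Corollary 4.** Use the construction with $L=1$, $\kappa=\omega=1/2$, $\tau=0$ and $t\ge\max\{18,6c\}$. Let $R$ be the largest odd integer that is at most $\log_2N$. Rewrite each situation by placing before every bit its position, written with $\nu=\lceil\log_2(n+1)\rceil$ bits. Put $k=N^3$.

In the light case, the tally mind uses at most $2RN$ positions. An automaton can run it on the rewritten string. It stores the $R$ switches, together with the prefix of a relevant position that it has just read. Once the current position is known to be irrelevant, it stores instead the number of bits left to skip. For large $N$ this needs at most
$$2^R(\nu+1)(2RN+1)\le N^3$$
states.

By (6), the automaton errs only if $h=(R+1)/2$ distinct rows are each hit by one of at most $N$ relevant columns. These columns must be distinct, and each hits a given row with probability $1/M$, independently of the others. The error is therefore at most
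$$\binom Rh(N/M)^h\le(4/N)^{R/2}=N^{-\Omega(\log N)}.$$
So polynomially many samples are within statistical distance $o(1)$ of samples labelled exactly by a $k$-state automaton.

In the heavy case, consider a recurrent predictor with $k^c=N^{3c}\le n^{1/2}$ bits of state. As a function of the original situation it is an admissible network, because the updates $F_i$ can absorb the inserted position bits. Its advantage over chance is thus at most $2^{-\sqrt n}$.

Both $k$ and the input length are polynomial in $N$. Given a weak learner, the test from the proof of Corollary 3 therefore distinguishes the two cases of Lemma 6 in randomised polynomial time. Hence NP $\subseteq$ BPP. ■
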